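\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\MS}[1]{\textsc{Monotone $k$-Sat-$\langle #1\rangle$}}
\newcommand{\MSs}[1]{\textsc{Monotone $k$-Sat*-$\langle #1\rangle$}}

\title{A Brooks-type theorem for \textsc{Monotone $k$-Sat}\\ with the sharp constant $8/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \textsc{Monotone $k$-Sat} for formulas in which (i) each clause contains exactly $k$ distinct variables, (ii) each variable shares a clause with at most $D$ other variables, and (iii) no $2k-1$ variables pairwise share a clause. Brooks' Theorem implies that such formulas are satisfiable for $D\le 2k-2$ and $k\geq 3$. We determine asymptotically how far this extends. For every $\varepsilon>0$ and all sufficiently large $k$, every such formula with $D\le(8/3-\varepsilon)k$ is satisfiable. For every $k\ge3$, the problem is NP-complete for $D=\lfloor 8k/3\rfloor$. In terms of graphs, the least maximum degree of a $K_{2k-1}$-free graph in which every 2-coloring of the vertices yields a monochromatic $K_k$ is $(8/3+o(1))k$.

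We also classify the problem without restriction (iii) for all $k\ge3$ and all $D$. It is trivial for $D\le 2k-3$, solvable in linear time for $D=2k-2$, and NP-complete for $D\ge 2k-1$.
\end{abstract}

\section{Introduction}

Restricted variants of the satisfiability problem often pass directly from trivial, meaning that all instances are satisfiable, to NP-complete. For \textsc{Monotone 3-Sat}, this transition has been studied in terms of the number of appearances of a variable~\cite{darmann,dehaan}. In particular, Döcker~\cite{doecker} showed that two unnegated and two negated appearances of each variable suffice for NP-completeness. He also showed that these instances are satisfiable if the negative clauses mirror the positive ones. The second result comes from the \emph{variable graph}, in which two variables are adjacent if they share a clause. Brooks' Theorem~\cite{brooks} provides a 4-coloring of this graph and, as observed by Jain~\cite{jain}, a 4-coloring yields a satisfying assignment. Pilz~\cite{pilz} used a similar argument for planar formulas.

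This argument does not depend on the number of appearances, and it works for every clause size $k\ge3$. If the variable graph has maximum degree at most $2k-2$ and contains no $K_{2k-1}$, then it is $(2k-2)$-colorable, and setting $k-1$ color classes true and the others false satisfies every monotone clause. Some condition on cliques is necessary, since the set of all monotone $k$-clauses over $2k-1$ variables is unsatisfiable. In this article, we ask up to which degree this clique is the only obstruction, and where the problem becomes hard. Table~\ref{tab} summarizes the answers.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$K_{2k-1}$-free & Maximum degree & Clause size & Complexity\\
\hline\hline
\checkmark & $2k-2$ & $k\ge3$ & trivial (by~\cite{brooks})\\ \hline
\checkmark & $\lfloor(8/3-\varepsilon)k\rfloor$ & $k\ge k_0(\varepsilon)$ & trivial (Thm.~\ref{thm:main})\\ \hline
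\checkmark & $\lfloor 8k/3\rfloor$ & $k\ge3$ & NP-c (Thm.~\ref{thm:hard})\\ \hline
 & $2k-3$ & $k\ge3$ & trivial (Thm.~\ref{thm:star})\\ \hline
 & $2k-2$ & $k\ge3$ & linear time (Thm.~\ref{thm:star})\\ \hline
 & $2k-1$ & $k\ge3$ & NP-c (Thm.~\ref{thm:star})\\ \hline
\end{tabular}
\caption{\textsc{Monotone $k$-Sat} under restrictions on the variable graph. NP-c stands for NP-complete. The fourth and fifth rows follow directly from greedy coloring and Brooks' Theorem.}
\label{tab}
\end{table}

Our main result is the second row, whose constant is optimal by the third row. It says that, for large $k$, a $K_{2k-1}$-free graph of maximum degree at most $(8/3-\varepsilon)k$ can be split into two $K_k$-free induced subgraphs. Proper colorings cannot give this: the join of $K_{2k-4}$ and a 5-cycle is $K_{2k-1}$-free, has maximum degree $2k$, and is not $(2k-2)$-colorable. The symmetric local lemma does not apply to the clauses either, since a variable may appear in far more than $2^k$ of them.

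The closest earlier work that we know of is graph-theoretic. Rowshan and Taherkhani~\cite{rowshan} obtain such partitions when the maximum degree exceeds the clique number by one, which is degree $2k-1$ in our setting. Łuczak, Ruciński and Urbański~\cite{lru} proved that the least \emph{order} of a $K_{2k-1}$-free graph without such a partition is $3k-1$. Their example has maximum degree $3k-2$. Our results show that, for large $k$, the least \emph{degree} is smaller by a constant factor. King~\cite{king} showed that an independent set meets all maximum cliques if the clique number exceeds $\frac23(\Delta+1)$, which is the most unbalanced partition problem of this kind. For proper colorings, the range beyond Brooks' Theorem in which the problem stays tractable has length of order $\sqrt{\Delta}$~\cite{molloy}. Here, the corresponding range has length linear in $\Delta$.

Several ingredients of our proofs are borrowed. Our first enforcer is built on the join of a clique and the complement of an odd cycle, as in~\cite{lru}. Treating dense parts separately and the rest at random follows Reed~\cite{reed}. Our cores are a local form of the decomposition of Nemhauser and Trotter~\cite{nt}, our use of Hajnal's lemma is in the spirit of~\cite{king}, and we cover cliques by few near-cliques as Kleitman and Winston~\cite{kw} do for independent sets.

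Section~\ref{sec:pre} fixes notation and tools. In Section~\ref{sec:hard}, we construct an unsatisfiable instance of degree at most $8k/3$ and prove NP-completeness. Section~\ref{sec:main} contains the proof of the main result, and Section~\ref{sec:star} treats variable graphs that may contain $K_{2k-1}$. Two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

A \emph{$k$-clause} is a set of $k$ literals over distinct variables. It is \emph{positive} if no literal is negated, \emph{negative} if all are, and \emph{monotone} in either case. A formula is a set of clauses. Throughout, $k\ge3$ and
\[
a:=k-1 .
\]
For fixed $k$ and $D$, we study the following problem.

\begin{center}
\fbox{\parbox{.95\textwidth}{
\MS{D}\\
{\bf Input.} A set of monotone $k$-clauses whose variable graph (i) has maximum degree at most $D$ and (ii) contains no $K_{2k-1}$.\\
{\bf Question.} Is there a truth assignment that satisfies all clauses?
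}}
\end{center}

\noindent We write \MSs{D} for the variant without condition (ii).

Graphs are finite and simple. We write $N[v]$ for the closed neighborhood of $v$, and $\omega(S)$ for the size of a largest clique in a vertex set $S$, with $\omega(\emptyset)=0$. A coloring of the vertices with red and blue is \emph{good} if no $k$-clique is monochromatic.

\medskip
\noindent{\bf Remark.} Let $\mathcal F(G)$ consist of the positive and the negative clause on each $k$-clique of a graph $G$. Then $\mathcal F(G)$ is satisfiable if and only if $G$ has a good coloring. The variable graph of $\mathcal F(G)$ is a subgraph of $G$, and every set of monotone $k$-clauses with variable graph $G$ is contained in $\mathcal F(G)$.

\medskip
\noindent{\bf Tools.} Besides Hall's Theorem and its defect version, we use the following results.
\begin{itemize}
\item \emph{Hajnal's lemma}~\cite{hajnal}. If $\mathcal K$ is a nonempty family of maximum cliques in a graph with clique number $\beta$, then $|\bigcap\mathcal K|+|\bigcup\mathcal K|\ge2\beta$.
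\item \emph{Hoeffding's inequality}~\cite{hoeffding}. A sum of $r$ independent random variables with values in $[0,c]$ deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2/(rc^2))$.
\item \emph{The local lemma}~\cite{alon}. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ others. If $ep(d+1)\le1$, then with positive probability none of them occurs.
\end{itemize}

\section{Construction of an unsatisfiable instance of degree at most $8k/3$}\label{sec:hard}

Let $\beta:=\lceil(2a-3)/3\rceil$, so that $1\le\beta\le a$. The enforcer $\mathcal E$ is a graph consisting of
\begin{itemize}
\item a clique $M$ on $2a-\beta$ vertices,
\item a set $B$ of $2\beta+1$ vertices that induces the complement of a cycle, and
\item three further vertices, called \emph{ports}.
\end{itemize}
All vertices of $B$ and all ports are adjacent to all of $M$, and there are no other edges. Since $\omega(B)=\beta$, the clique number of $\mathcal E$ is $2a$.

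Consider a good coloring of $\mathcal E$, and let $B_r$ and $B_b$ be the color classes in $B$. As $M$ is joined to $B$, we have $\omega(B_r)+\omega(B_b)\le 2a-|M|=\beta$. If both classes were nonempty, each would induce a union of paths in the cycle, and hence contain a clique on at least half of its vertices. This would give $\omega(B_r)+\omega(B_b)>\beta$. So $B$ is monochromatic, say red. Then $M$ has at most $a-\beta$ red vertices and therefore $a$ blue ones, which forces all ports to be red. Conversely, coloring $a$ vertices of $M$ blue and everything else red is good. Thus, $\mathcal E$ enforces exactly that its ports have the same color.

A \emph{chain} is a sequence of copies of $\mathcal E$ in which the second port of each copy is identified with the first port of the next. The third ports are its \emph{outputs}. In a good coloring all outputs of a chain have the same color, and either color is possible.

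Now take disjoint chains and turn some disjoint sets of $k$ outputs into cliques. The only new maximal cliques are these $k$-sets, so the resulting graph is $K_{2k-1}$-free. The vertices in the sets $M$ and $B$ have degree at most $2a+\beta+3\le(8a+8)/3$. A shared port has degree $2(2a-\beta)\le(8a+6)/3$, and any other port has degree at most $3a-\beta\le2(2a-\beta)$. Hence, the maximum degree is at most $8k/3$. One chain with $k$ pairwise adjacent outputs gives the following.

\begin{prop}\label{prop:unsat}
For each $k\ge3$, there is a $K_{2k-1}$-free graph of maximum degree at most $8k/3$ that has no good coloring.
\end{prop}

For hardness, we reduce from \textsc{Monotone NAE 3-Sat}, that is, from 2-coloring 3-uniform hypergraphs, which is NP-complete~\cite{lovasz}. Represent each variable by a sufficiently long chain. For each clause $\{u,v,w\}$, form a clique from one unused output of $u$, one of $v$, and $k-2$ of $w$. The resulting graph $G$ has a good coloring if and only if the given instance is nae-satisfiable. For fixed $k$, the formula $\mathcal F(G)$ can be computed in polynomial time, and we obtain our first theorem.

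\begin{thm}\label{thm:hard}
\MS{D} is NP-complete for each fixed $k\ge3$ and $D\ge\lfloor8k/3\rfloor$.
\end{thm}

\section{Instances of smaller degree are always satisfiable}\label{sec:main}

Fix $0<\delta<1/200$, let $a$ be sufficiently large in terms of $\delta$, and put
\[
s:=(2/3-10\delta)\,a .
\]
Let $G=(V,E)$ be a graph with $\omega(V)\le2a$ and $|N[v]|\le2a+s$ for all $v$. We construct a good coloring of $G$. All terms $o(a)$ depend only on $\delta$ and $a$.

A random coloring is adequate except on sets of about $2a$ or more vertices that are nearly cliques. We first enclose these sets in disjoint regions. As the enforcer $\mathcal E$ shows, a region may contain a \emph{rigid} part that has to be monochromatic. We choose the colors of the rigid parts by a discrepancy argument, and then color almost everything else at random.

\subsection*{Cores and blocks}

For a nonempty clique $M$, let $L(M)$ be the set of vertices outside $M$ that are adjacent to all of $M$, and let
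\[
\varphi(M):=2|M|+|L(M)| .
\]
We call $M$ \emph{heavy} if $\varphi(M)\ge(4-\delta)a$. A \emph{core} is a heavy clique $M$ with $\varphi(M')\le\varphi(M)$ for all nonempty $M'\subseteq M$. Every heavy clique contains a core. Fix a maximal family of pairwise disjoint cores $M_i$. Then every heavy clique meets some $M_i$.

We drop the index $i$ when only one core is considered. Put
\[
L:=L(M),\qquad A:=M\cup L,\qquad \lambda:=2a-|M|\ge0 .
\]
Heaviness gives $|L|\ge2\lambda-\delta a$, so $2a+\lambda-\delta a\le|A|\le2a+s$. It follows that
\begin{equation}\label{eq:core}
\omega(L)\le\lambda\le s+\delta a<2a/3,\qquad |M|>4a/3,
\end{equation}
and that
\begin{equation}\label{eq:out}
\text{each vertex of $M$ has at most $s-\lambda+\delta a$ neighbors outside $A$.}
\end{equation}
For $w\notin A$, let $x(w):=|N[w]\cap M|$ and $y(w):=\min\{\lambda,|N[w]\cap L|\}$. Define
\[
P:=\{w\notin A\mid x(w)+y(w)>4a/3\},\qquad X:=A\cup P .
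\]
We call $X$ the \emph{block} of $M$.

\begin{lem}\label{lem:block}
The blocks are pairwise disjoint. In each block, $|P|\le|M|/2$, and the vertices of $P$ can be matched to distinct non-neighbors in $M$.
\end{lem}

\begin{proof}
No closed neighborhood contains two disjoint sets with more than $4a/3$ vertices each. Every $v\in A_i$ has $M_i\subseteq N[v]$, so the sets $A_i$ are disjoint. Every $v\in X_i$ has $|N[v]\cap A_i|>4a/3$, so the blocks are disjoint.

Each $w\in P$ has $x(w)>4a/3-\lambda\ge2(s-\lambda+\delta a)$. Counting edges between $M$ and $P$ with~\eqref{eq:out} gives $|P|\le|M|/2$. For $P'\subseteq P$, let $\Gamma\subseteq M$ be the set of vertices with a non-neighbor in $P'$. If $\Gamma=M$, then $|\Gamma|\ge|P'|$. Otherwise, $L(M\setminus\Gamma)\supseteq L\cup\Gamma\cup P'$. Hence $\varphi(M)\ge\varphi(M\setminus\Gamma)\ge\varphi(M)-|\Gamma|+|P'|$, and again $|\Gamma|\ge|P'|$. Hall's Theorem provides the matching.
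\end{proof}

We now cut each block into independent sets, called \emph{units}, and a remainder. Each vertex of $M$, together with its partner in $P$ if it has one, forms an \emph{$M$-unit}.

To treat $L$, start with $W:=L$ and $t:=\lambda$. While $W$ is nonempty and has an independent subset $U$ with $\omega(W\setminus U)\le t-1$, choose such a $U$ that is a maximal independent set of $W$. Declare $U$ an \emph{$L$-unit}, remove it from $W$, and decrease $t$ by one. This preserves $\omega(W)\le t$. If the process ends with $W=\emptyset$, add $t$ empty $L$-units and set $B:=\emptyset$ and $\beta:=0$. Otherwise, set $B:=W$ and $\beta:=t$. In both cases there are $\lambda-\beta$ $L$-units. We call $B$ the \emph{rigid part} of the block.

If $B\neq\emptyset$, then $\omega(B)=\beta$, and no independent set of $B$ meets all maximum cliques of $B$. In particular, these cliques have no common vertex. By Hajnal's lemma,
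\begin{equation}\label{eq:haj}
\text{at least $2\beta$ vertices of $B$ lie in maximum cliques of $B$.}
\end{equation}
Moreover, by maximality of the $L$-units, each vertex of $B$ has a neighbor in each $L$-unit.

At least $|M|/2>\lambda\geq\beta$ of the $M$-units are single vertices. Let $B'$ consist of $\beta$ of these vertices, which we no longer count as units. List the remaining $2a-2\beta$ units: first the $L$-units with at least two vertices, then the other $L$-units, then the $M$-units. Group this list into consecutive pairs. Our coloring will obey the following rule.

\begin{quote}
{\bf Rule.} The set $B$ is monochromatic and $B'$ has the other color. Each unit is monochromatic, and paired units have different colors.
\end{quote}

Under this rule, a monochromatic clique inside a block has at most $\beta+(a-\beta)=a$ vertices. The vertices in the sets $B_i$ and $B_i'$ are called \emph{fixed}, and all other vertices of $G$ are called \emph{free}.

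\subsection*{Large near-cliques}

A set $C$ is a \emph{near-clique} if $|C\setminus N[v]|\le\delta a$ for all $v\in C$. It is \emph{large} if $|C|\ge(2-\delta)a$. Let $V_0:=V\setminus\bigcup_iM_i$.

\begin{lem}\label{lem:near}
There are pairwise disjoint sets $Y_j$, disjoint from all blocks and of size less than $4a$, such that every large near-clique in $V_0$ is contained in some $Y_j$. Each $Y_j$ can be partitioned into \emph{cells} $U$ of size at most $\log a$ with $\sum_U\omega(U)\le(2-\delta/2)a+o(a)$.
\end{lem}

\begin{proof}
Let $C\subseteq V_0$ be a large near-clique. A vertex of $C$ has at most $s+2\delta a<4a/3$ neighbors outside $C$. Hence, $C$ avoids $L_i$, whose vertices are adjacent to all of $M_i$. So $C$ avoids $A_i$, and for the same reason it then avoids $P_i$.

Take a maximal family of pairwise disjoint large near-cliques $Q_j\subseteq V_0$. Let $Y_j$ be the set of vertices $v$ outside the blocks with $|N[v]\cap Q_j|>4a/3$. These sets are disjoint, and $Q_j\subseteq Y_j$. Any $C$ as above shares a vertex with some $Q_j$, and then $|C\cup Q_j|\le2a+s+2\delta a$. Thus $|C\cap Q_j|\ge(4/3+6\delta)a$, which implies $C\subseteq Y_j$.

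Fix $j$ and drop the index. We have $(2-\delta)a\le|Q|\le2a+s+\delta a$. The number of edges leaving $Q$ is at most $|Q|(2a+s+\delta a-|Q|)\le4a^2/3$. Hence $|Y\setminus Q|\le a$ and $|Y|<11a/3$.

For $S\subseteq Y$, let $\Gamma(S):=\bigcup_{v\in S}(Y\setminus N[v])$, and let $u:=\max_S(|S|-|\Gamma(S)|)$. The maximum is attained by a possibly empty clique $S$. Indeed, $S\setminus\Gamma(S)$ is a clique and $\Gamma(S\setminus\Gamma(S))\subseteq\Gamma(S)\setminus S$. If this clique $S$ is nonempty, it is not heavy because it avoids all $M_i$. Then
\[
|Y|+u=2|S|+|Y\setminus(S\cup\Gamma(S))|\le\varphi(S)<(4-\delta)a .
\]
If $S=\emptyset$, then $|Y|+u=|Y|<(4-\delta)a$ as well.

By the defect version of Hall's Theorem, there is an injective map $\pi$, defined on all but $u$ vertices of $Y$, with $\pi(v)\in Y\setminus N[v]$. The arcs $v\to\pi(v)$ split $Y$ into $u$ paths and some cycles of length at least two. Each cycle $U$ of length at most $\log a$ becomes a cell, and it satisfies $\omega(U)\le|U|/2$. Each path and each longer cycle is cut into pairs of consecutive vertices and at most one single vertex, and these become cells with $\omega(U)=1$. In total, $\sum_U\omega(U)\le(|Y|+u)/2+|Y|/\log a$.
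\end{proof}

Each vertex outside the blocks and the sets $Y_j$ forms a cell by itself. The units and cells now partition the free vertices.

\subsection*{Coloring the rigid parts}

Consider a block with $B\ne\emptyset$. Let $n$ be the number of its $L$-units with at least two vertices, and let $J$ be the set of vertices that form an $L$-unit on their own. For blocks with $B=\emptyset$, let $J:=\emptyset$. Put $Z:=M\cup J$. If $B\neq\emptyset$, then every vertex of $B$ is adjacent to all of $Z$, and
\begin{equation}\label{eq:Z}
|Z|=2a-\beta-n,\qquad |B|\le|A|-|Z|-2n\le s+\beta-n .
\end{equation}

A \emph{candidate} is a $k$-clique that
\begin{itemize}
\item avoids all sets $Z_i$ and meets at least one rigid part, and
\item for each block with $B_i\ne\emptyset$, meets at most $(n_i+1)/2$ of the $L$-units with at least two vertices.
\end{itemize}
A vertex of a rigid part is \emph{exposed} if it lies in a candidate. We show that few vertices are exposed. For this we need the following lemma, which is proved in the appendix.

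\begin{lem}\label{lem:iso}
Let $H$ be a graph with clique number $\beta\geq1$ in which no independent set meets all maximum cliques. Let $T$ be a clique that meets a maximum clique. If each vertex of $T$ has at most $\tau<\beta/2$ neighbors outside $T$, then $H$ has at least $3\beta-2\tau$ vertices.
\end{lem}

Let $K$ be a candidate, let $T:=K\cap B$, and let $v\in T$. Then $N[v]$ contains $Z$, the clique $K$, and a vertex from each of at least $(n-1)/2$ $L$-units that avoid $Z\cup K$. So the number of neighbors of $v$ in $B\setminus T$ is at most
\[
\tau:=s-a+\beta+n/2 .
\]
By~\eqref{eq:core}, $2\tau-\beta=2s-2a+\beta+n\le2s-2a+\lambda<0$. If $T$ met a maximum clique of $B$, then Lemma~\ref{lem:iso} would give
\[
|B|\ge3\beta-2\tau=2a-2s+\beta-n>s+\beta-n,
\]
contradicting~\eqref{eq:Z}. Hence, no exposed vertex lies in a maximum clique of $B$. By~\eqref{eq:haj} and~\eqref{eq:Z}, the number $\gamma$ of exposed vertices of $B$ is at most $s-\beta-n$.

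Put $d:=s-a+\beta+n$. Each $v\in B$ satisfies $|N[v]\setminus Z|\le a+d$. For every block with an exposed vertex we therefore have
\begin{equation}\label{eq:gd}
0\le d\le a/3,\qquad \gamma+d\le2s-a=(1/3-20\delta)a,
\end{equation}
and
\begin{equation}\label{eq:close}
|K\setminus K'|\le d\quad\text{if the candidates $K$ and $K'$ share a vertex of $B$.}
\end{equation}
Call an exposed vertex \emph{tight} if its block has $d\le a/6$.

Fix a maximal family $\mathcal R$ of candidates no two of which share an exposed vertex. For $K\in\mathcal R$, let $b(K)$ be the number of tight vertices in $K$. We define a clique $R_K\subseteq K$ and a number $t_K$ as follows.
\begin{itemize}
\item If $b(K)>a/3$, let $R_K:=K$ and $t_K:=(1/3-20\delta)a$.
\item Otherwise, let $R_K$ be $K$ without its tight vertices, and let $t_K:=(1/6-20\delta)a$.
\end{itemize}
By~\eqref{eq:gd}, $\gamma_i\le t_K$ whenever $R_K$ meets $B_i$. Also $\sum_{K\in\mathcal R}|R_K\cap B_i|\le\gamma_i$. So the matrix with entries $|R_K\cap B_i|/t_K$, whose columns are indexed by the blocks, has column sums at most one. We apply the theorem of Beck and Fiala~\cite{bf} in the following form, whose proof is recalled in the appendix.

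\begin{lem}\label{lem:bf}
If a nonnegative matrix has column sums at most $1$, then its columns can be given signs $\pm1$ such that each signed row sum has absolute value at most $2$.
\end{lem}

Color each $B_i$ according to its sign, and give $B_i'$ the other color. The fixed vertices of $R_K$ all lie in rigid parts. Hence, for every $K\in\mathcal R$,
\begin{equation}\label{eq:bal}
\text{if $R_K$ has $f$ fixed vertices, each color appears on at least $f/2-t_K$ of them.}
\end{equation}

\subsection*{Coloring the free vertices}

For a nonempty clique $S\subseteq V_0$ with $|S|\le3/\delta+1$, let
\[
D(S):=V_0\cap\bigcap_{v\in S}N[v],\qquad C(S):=\{v\in D(S)\mid|D(S)\setminus N[v]|\le\delta a\}.
\]
Each $C(S)$ is a near-clique, and each nonempty clique $K\subseteq V_0$ lies in some $C(S)$. To see the latter, start with one vertex of $K$, and add a vertex of $K\setminus C(S)$ to $S$ as long as there is one. Throughout, $K\subseteq D(S)$. Each step removes more than $\delta a$ vertices from $D(S)$, which initially has at most $3a$.

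Let $\mathcal C$ consist of
\begin{itemize}
\item the sets $C(S)$, $Y_j$ and $R_K$,
\item the sets $N[u]\cap N[v]$ and $(N[u]\cap N[v])\setminus L_i$ for $u\in M_i$ and $v\in N[u]$, and
\item the sets $N[v]\setminus M_i$ for $v\in B_i$.
\end{itemize}
Each member has at most $4a$ vertices, and each vertex $v$ lies in at most $a^{O(1/\delta)}$ members. For the sets $R_K$, this holds because each $K\in\mathcal R$ containing $v$ has its own exposed vertex in $N[v]$.

Toss an independent fair coin for each cell and for each pair of units. It decides the color of the cell, or which unit of the pair is red. For $C\in\mathcal C$, let
\[
\rho(C):=\sum_U\omega(U\cap C),
\]
where $U$ ranges over all units and cells. This is at most the number of free vertices in $C$.

The part of this sum that comes from red sets $U$ has mean $\rho(C)/2$. It is a sum of at most $4a$ independent variables with values in $[0,\log a]$. By Hoeffding's inequality, it deviates from its mean by $a^{2/3}$ or more with probability at most $2\exp(-a^{1/3}/(2\log^2a))$. Each coin affects $O(a)$ vertices, so this event is mutually independent of all but $a^{O(1/\delta)}$ of the others. By the local lemma, there is an outcome without any such deviation. Fix this outcome. The coloring obeys the rule, and for all $C\in\mathcal C$,
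\begin{equation}\label{eq:conc}
\text{a monochromatic clique in $C$ has at most $\rho(C)/2+o(a)$ free vertices.}
\end{equation}
In particular, if a monochromatic clique $K\subseteq C$ has $f$ fixed vertices, then
\begin{equation}\label{eq:conc2}
|K|\le(|C|+f)/2+o(a).
\end{equation}

\subsection*{The coloring is good}

Suppose that $K$ is a monochromatic clique on $a+1$ vertices. By the rule, $K$ is not contained in a block. We distinguish five cases. In the first two, we use
\begin{equation}\label{eq:slack}
(4a/3+s+\delta a)/2+o(a)<a .
\end{equation}

\medskip
\noindent{\bf Case 1.} \emph{$K$ meets a core $M=M_i$ and has no fixed vertex outside $X=X_i$.}
Choose $m\in K\cap M$ and $w\in K\setminus X$, and let $C:=(N[m]\cap N[w])\setminus L$. By~\eqref{eq:out}, $|C|\le x(w)+s-\lambda+\delta a$. With $f:=|K\cap B'|$, applying~\eqref{eq:conc2} to $K\setminus L$ gives
\[
|K|\le|K\cap L|+\bigl(x(w)+s-\lambda+\delta a+f\bigr)/2+o(a).
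\]
If $f=0$, we use $|K\cap L|\le y(w)\le(y(w)+\lambda)/2$. If $f>0$, then $K$ avoids $B$, so $|K\cap L|\le(\lambda-\beta+1)/2$, while $f\le\beta$. Since $x(w)+y(w)\le4a/3$, in both cases $|K|$ is at most the left side of~\eqref{eq:slack}, a contradiction.

\medskip
\noindent{\bf Case 2.} \emph{$K$ meets a core $M_i$ and has a fixed vertex in another block $X_j$.}
We first find $C\in\mathcal C$ with $K\subseteq C$ and $|C|\le4a/3$. Let $m\in K\cap M_i$. If there is a vertex $v\in K\cap M_j$, take $C:=N[m]\cap N[v]$. Each vertex of $C$ is outside $A_i$ or outside $A_j$, so $|C|\le2(s+\delta a)$ by~\eqref{eq:out}. Otherwise, there is a vertex $v\in K\cap B_j$, and we take $C:=N[v]\setminus M_j$, which is small enough by~\eqref{eq:core}.

The clique $K$ meets at most one of $B_i$ and $B_i'$, so it has at most $\beta_i\le\lambda_i$ fixed vertices in $A_i$. By~\eqref{eq:out}, it has at most $s+\delta a$ fixed vertices altogether. Now~\eqref{eq:conc2} and~\eqref{eq:slack} give $|K|<a$.

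\medskip
\noindent{\bf Case 3.} \emph{$K$ avoids all cores $M_i$ and contains a vertex $z$ of some $J=J_i$.}
Here $B\ne\emptyset$. By maximality of the $L$-units, $N[z]$ contains $B$ and meets every $L$-unit. It also contains $M$. So $|N[z]\cap A|\ge2a-\beta+|B|\ge2a+\beta$, and $|K\setminus A|\le s-\beta$. By the rule, $|K\cap L|\le\beta+(\lambda-\beta+1)/2$. Hence $|K|\le s+(\lambda+1)/2<a$ by~\eqref{eq:core}.

\medskip
\noindent{\bf Case 4.} \emph{$K$ avoids all sets $Z_i$ and meets a rigid part.}
By the way the units were paired, $K$ is a candidate. So it shares an exposed vertex with some $K_0\in\mathcal R$. Write $R:=R_{K_0}$, $t:=t_{K_0}$ and $b:=b(K_0)$. By~\eqref{eq:bal} and~\eqref{eq:conc}, each color appears on at least $|R|/2-t-o(a)$ vertices of the clique $R$. Since $K$ is monochromatic,
\begin{equation}\label{eq:miss}
|R\setminus K|\ge|R|/2-t-o(a).
\end{equation}
On the other hand, \eqref{eq:gd} and~\eqref{eq:close} give $|K_0\setminus K|\le a/3$. This improves to $|K_0\setminus K|\le a/6$ if $K$ contains a tight vertex of $K_0$.

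If $b>a/3$, then $K$ does contain such a vertex, whereas~\eqref{eq:miss} gives $|R\setminus K|>a/6$. So $b\le a/3$, and~\eqref{eq:miss} gives $|R\setminus K|>a/3-b/2\ge a/6$. Hence, $K$ contains no tight vertex of $K_0$. But then $|R\setminus K|=|K_0\setminus K|-b\le a/3-b$, a contradiction.

\medskip
\noindent{\bf Case 5.} \emph{$K$ avoids all cores $M_i$ and all rigid parts.}
Then all vertices of $K$ are free, and $K$ lies in a near-clique $C(S)\subseteq V_0$. If $C(S)$ is not large, then~\eqref{eq:conc} gives $|K|\le(1-\delta/2)a+o(a)$. Otherwise, $K\subseteq Y_j$ for some $j$, and Lemma~\ref{lem:near} and~\eqref{eq:conc} give $|K|\le(1-\delta/4)a+o(a)$. Both bounds are less than $a$.

\medskip
These cases cover all possibilities, so the coloring is good. Given $\varepsilon>0$, choose $\delta<\min\{\varepsilon/20,1/200\}$. Then $(8/3-\varepsilon)k+1\le2a+s$ for large $k$, and we have proved the main result.

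\begin{thm}\label{thm:main}
For every $\varepsilon>0$ there is a $k_0$ such that, for all $k\ge k_0$, every $K_{2k-1}$-free graph of maximum degree at most $(8/3-\varepsilon)k$ has a good coloring. Consequently, for these $k$ and all $D\le(8/3-\varepsilon)k$, every instance of \MS{D} is satisfiable.
\end{thm}

Together with Proposition~\ref{prop:unsat}, this determines the extremal degree asymptotically.

\begin{cor}
As $k\to\infty$, the least maximum degree of a $K_{2k-1}$-free graph in which every 2-coloring of the vertices yields a monochromatic $K_k$ is $(8/3+o(1))k$.
\end{cor}

\noindent{\bf Remark.} Theorems~\ref{thm:hard} and~\ref{thm:main} leave a range of $o(k)$ degrees undecided, and Theorem~\ref{thm:main} says nothing about small $k$. We do not know whether the transition takes place at $8k/3+O(1)$.

\section{On variable graphs that may contain $K_{2k-1}$}\label{sec:star}

Without the restriction on cliques, the transition can be located exactly. For $D\le2k-3$, the variable graph is $(2k-2)$-colorable, so every instance is satisfiable. For $D=2k-2$, Brooks' Theorem~\cite{brooks} shows that each component is $(2k-2)$-colorable or a $K_{2k-1}$. For fixed $k$, each component of the latter kind can be checked in constant time.

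Now let $D=2k-1=2a+1$. We use two enforcers, each on new variables $S\cup S'\cup\{c\}$ with $|S|=|S'|=a$. The enforcer $\mathcal N(x,y)$ consists of
\begin{itemize}
\item all monotone $k$-clauses over $S\cup S'\cup\{c\}$, except for the negative clauses on $S\cup\{c\}$ and $S'\cup\{c\}$, and
\item the negative clauses on $S\cup\{x\}$ and $S'\cup\{y\}$.
\end{itemize}
The positive clauses force at least $k$ of the $2k-1$ new variables to be true. So the clauses in the first item are satisfied exactly if the set of true new variables is $S\cup\{c\}$ or $S'\cup\{c\}$. Hence, $\mathcal N(x,y)$ simulates the clause $\{\overline x,\overline y\}$. The enforcer $\mathcal N(x)$ omits only the negative clause on $S\cup\{c\}$ and adds only the one on $S\cup\{x\}$. It simulates $\{\overline x\}$. In both enforcers, the new variables have degree at most $2a+1$, and each argument gains $a$ neighbors.

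We reduce from \textsc{Monotone 3-Sat-$(2,2)$}, in which each literal appears exactly twice and which is NP-complete~\cite{doecker}. Introduce a variable $z_\ell$ for each literal $\ell$, and variables $p_o$ and $q_o$ for each appearance $o$ of a literal. Below, $F$ always denotes a set of new variables, with an enforcer $\mathcal N(f)$ added for each $f\in F$.
\begin{itemize}
\item For each variable $v$, add $\mathcal N(z_v,z_{\overline v})$. For each appearance $o$, add $\mathcal N(p_o,q_o)$.
\item For each literal $\ell$ with appearances $o$ and $o'$, add the positive clauses $\{z_\ell,q_o\}\cup F$ and $\{z_\ell,q_{o'}\}\cup F$, using one set $F$ of size $k-2$ for both.
\item For each clause with appearances $o,o',o''$, add the positive clause $\{p_o,p_{o'},p_{o''}\}\cup F$, where $|F|=k-3$.
\end{itemize}
In a satisfying assignment, if $o$ is an appearance of $\ell$ and $p_o$ is true, then $z_\ell$ is true. As $z_v$ and $z_{\overline v}$ are not both true, the given instance is satisfiable. Conversely, a satisfying assignment of the given instance extends by giving $z_\ell$ and $p_o$ the value of $\ell$, and $q_o$ the opposite value.

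Each variable that is not internal to an enforcer is an argument of exactly one enforcer and has at most $a+1$ further neighbors. So the maximum degree is at most $2a+1$, which completes the classification.

\begin{thm}\label{thm:star}
For each fixed $k\ge3$, the problem \MSs{D} is trivial for $D\le2k-3$, solvable in linear time for $D=2k-2$, and NP-complete for $D\ge2k-1$.
\end{thm}

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $\mathcal K$ be the family of maximum cliques that meet $T$. Each of them has at least $\beta-\tau>\beta/2$ vertices in $T$. Put
\[
T_0:=T\cap\bigcup\mathcal K,\qquad W:=\bigcup\mathcal K\setminus T,\qquad c:=\Bigl|\bigcap\mathcal K\setminus T\Bigr| .
\]
Since $|T_0|\le\beta$, each vertex of $W$ is adjacent to at least half of $T_0$, and at least $c$ of them are adjacent to all of $T_0$. There are at most $\tau|T_0|$ edges between $T_0$ and $W$. Thus $c+|W|\le2\tau$. If $\bigcap\mathcal K$ avoided $T$, Hajnal's lemma would give
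\[
2\beta\le c+|T_0|+|W|\le\beta+2\tau<2\beta .
\]
So some $z\in T$ lies in all members of $\mathcal K$.

The family $\mathcal K'$ of maximum cliques that avoid $T$ is nonempty, since otherwise $\{z\}$ would meet all maximum cliques. Each $u\in\bigcap\mathcal K'$ is adjacent to $z$, since otherwise the independent set $\{z,u\}$ would meet them all. Hence $|\bigcap\mathcal K'|\le\tau$, and Hajnal's lemma gives $|\bigcup\mathcal K'|\ge2\beta-\tau$. This union is disjoint from $T$, and $|T|\ge\beta-\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bf}]
Assign a value in $[-1,1]$ to each column, initially $0$. Call a column \emph{floating} if its value is not $\pm1$, and call a row \emph{active} if its entries in floating columns sum to more than $1$. While there is a floating column, there are fewer active rows than floating columns. So we can move the floating values along a line that keeps the weighted sums of all active rows equal to $0$, until another value reaches $\pm1$. Repeat this until no column is floating. When a row is first inactive, its weighted sum is $0$, and afterwards it changes by at most $2$.
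\end{proof}

\begin{thebibliography}{00}

\bibitem{alon} N. Alon and J. H. Spencer (2016). The Probabilistic Method, 4th edition, Wiley.

\bibitem{bf} J. Beck and T. Fiala (1981). ``Integer-making'' theorems. {\it Discrete Applied Mathematics}, 3:1--8.

\bibitem{brooks} R. L. Brooks (1941). On colouring the nodes of a network. {\it Mathematical Proceedings of the Cambridge Philosophical Society}, 37:194--197.

\bibitem{darmann} A. Darmann and J. Döcker (2021). On simplified NP-complete variants of Monotone 3-Sat. {\it Discrete Applied Mathematics}, 292:45--58.

\bibitem{doecker} J. Döcker (2019). Monotone 3-Sat-$(2,2)$ is NP-complete. arXiv preprint.

\bibitem{dehaan} R. de Haan and H. Van Santvliet (2026). Color structures and the monotone satisfiability problem with bounded variable occurrence. arXiv:2311.06563.

\bibitem{hajnal} A. Hajnal (1965). A theorem on $k$-saturated graphs. {\it Canadian Journal of Mathematics}, 17:720--724.

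\bibitem{hoeffding} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association}, 58:13--30.

\bibitem{jain} P. Jain (2010). On a variant of Monotone NAE-3SAT and the Triangle-Free Cut problem. arXiv:1003.3704.

\bibitem{king} A. D. King (2011). Hitting all maximum cliques with a stable set using lopsided independent transversals. {\it Journal of Graph Theory}, 67:300--305.

\bibitem{kw} D. J. Kleitman and K. J. Winston (1982). On the number of graphs without 4-cycles. {\it Discrete Mathematics}, 41:167--172.

\bibitem{lovasz} L. Lovász (1973). Coverings and colorings of hypergraphs. {\it In} Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing, pp. 3--12.

\bibitem{lru} T. Łuczak, A. Ruciński, S. Urbański (2001). On minimal Folkman graphs. {\it Discrete Mathematics}, 236:245--262.

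\bibitem{molloy} M. Molloy and B. Reed (2014). Colouring graphs when the number of colours is almost the maximum degree. {\it Journal of Combinatorial Theory, Series B}, 109:134--195.

\bibitem{nt} G. L. Nemhauser and L. E. Trotter (1975). Vertex packings: structural properties and algorithms. {\it Mathematical Programming}, 8:232--248.

\bibitem{pilz} A. Pilz (2019). Planar 3-SAT with a clause/variable cycle. {\it Discrete Mathematics \& Theoretical Computer Science}, 21(3).

\bibitem{reed} B. Reed (1998). $\omega$, $\Delta$, and $\chi$. {\it Journal of Graph Theory}, 27:177--212.

\bibitem{rowshan} Y. Rowshan and A. Taherkhani (2023). Borodin--Kostochka conjecture and partitioning a graph into classes with no clique of specified size. arXiv preprint.

\end{thebibliography}
\end{document}
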